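\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\fw}{\operatorname{fw}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\sxd}{\operatorname{sxdeg}}

\title{\bf Beyond Chordal Sparsity:\\ Exact LMI Decomposition Below the Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse linear matrix inequalities (LMIs) appear throughout control and optimization, and the standard way to split one without loss is chordal decomposition.
At its best, this method produces blocks of size $\tw(G)+1$, where $\tw(G)$ is the treewidth of the sparsity graph $G$.
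No semidefinite reformulation has smaller blocks when $G$ is chordal.
In this paper, we ask whether that remains true for general graphs, and we prove that it fails by an unbounded factor.
Our method resembles a construction of Xue, Lindemann, and Alur for neural network verification, which places one group of variables, a \emph{hub}, in every block and then decomposes the blocks a second time.
The new ingredient is to let the hub depend on the matrix.
For the Wagner graph on eight vertices, this gives an exact decomposition into blocks of size $4$, whereas every chordal extension needs size $5$.
Two hubs and a second level of decomposition then give blocks of size $O(m/\min\{g,\log m\}^{2/5})$ for every graph with $m$ edges and girth $g$, with no assumption on conditioning.
In particular, sparse random graphs on $n$ vertices, whose treewidth is linear in $n$, admit exact decompositions with blocks of size $O(n/(\log n)^{2/5})$.
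We close with consequences for matrix completion and for relaxations of the maximum cut problem.
\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) are a basic tool in control and combinatorial optimization, and the size of their largest LMI is a main obstacle to solving them.
In many applications this LMI is sparse: it requires $Q\succeq0$ for a matrix $Q$ whose off-diagonal entries vanish outside the edges of a graph $G$.
Chordal decomposition~\cite{agler,fukuda,vandenberghe,zheng-survey} adds edges to $G$ until it is chordal and writes $Q$ as a sum of positive semidefinite blocks, one for each maximal clique.
With the best choice of added edges, the largest block has size $\tw(G)+1$.
We study the \emph{optimality} of this method: given $G$, must every exact semidefinite description of the constraint contain an LMI of size at least $\tw(G)+1$?

The answer is yes for complete graphs, by theorems of Fawzi~\cite{fawzi} and Averkov~\cite{averkov}.
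It is therefore yes for all chordal graphs, as Averkov and Scheiderer point out~\cite[Remark~4.8]{averkov-scheiderer}.
These results leave the non-chordal case open, and to our knowledge $\tw(G)+1$ has not been improved for any graph.
There is visible room for improvement, since the added edges are treated as dense although $Q$ is zero on them.
The difficulty is to use those zeros without discarding any feasible matrix.

The idea of using those zeros comes from Xue, Lindemann, and Alur~\cite{xue}, who decompose an LMI that certifies the safety of a neural network.
Its sparsity graph contains a cycle of layers.
They break the cycle by placing the last layer and the affine coordinate in every clique, so that only a chain remains.
We call such a set of shared variables a \emph{hub}.
They then use the zeros left inside the cliques to split each block again, and prove that this second step is sound.
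Their paper concerns this one LMI and does not consider the optimal block size of a sparsity graph.

We use two analogous steps, but choose the hub after seeing the matrix.
This is allowed because there are finitely many possible hubs, and one SDP can contain the blocks for all of them.
A hub chosen in this way need not destroy the cycles of $G$.
It only has to leave behind a matrix with favorable signs, or one that is well-conditioned in suitable coordinates.
This paper makes three \textbf{contributions}:
\begin{itemize}
\item We show that chordal decomposition is not optimal.
The Wagner graph has treewidth $4$ and optimal block size $4$, and no graph of smaller treewidth has such a gap (Theorem~\ref{thm:wagner}).
\item We prove that every positive semidefinite matrix whose graph has $m$ edges and girth $g$ is a sum of positive semidefinite blocks of size $O(m/\min\{g,\log m\}^{2/5})$ (Theorem~\ref{thm:girth}).
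\item We deduce that on sparse random graphs, every chordal decomposition is larger than necessary by a factor $\Omega((\log n)^{2/5})$.
On these graphs, a linear program of size $2^{o(n)}$ is at least as tight as the Goemans--Williamson relaxation for all edge weights (Corollaries~\ref{cor:random}--\ref{cor:cut}).
\end{itemize}

\subsection{Related Work}

The smallest block size in an exact semidefinite description of a set is its semidefinite extension degree, introduced in~\cite{averkov} within the theory of conic lifts~\cite{gouveia}.
Our upper bounds go through the factor width of Boman et al.~\cite{boman-fw}.
Johnston, Moein, and Plosker~\cite[Theorem~2]{johnston} record that the factor width is at most the clique number for chordal patterns.
Treewidth bounds on the total size of extended formulations of $0/1$ sets are essentially tight in the worst case~\cite{faenza}.
Our question differs in that it fixes the graph and measures the largest block.

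Smaller blocks are readily available if one accepts an error.
Examples are sparse approximations of the semidefinite cone~\cite{blekherman}, block factor-width-two matrices~\cite{zheng-fw}, and approximate completion on non-chordal graphs~\cite{shu}.
Exact reductions are known under sign conditions on the data~\cite{sojoudi}.
Laurent and Varvitsiotis~\cite{laurent} showed that the Wagner graph improves on the treewidth bound for another quantity, the rank of a positive semidefinite completion.
A rank bound does not by itself give a description with small LMIs.

Our proofs borrow several tools.
Removing a few vertices to make the rest of a Gaussian model tractable appears in feedback message passing~\cite{liu}, and the recursion in Lemma~\ref{lem:forms} is that of Gaussian belief propagation~\cite{malioutov}.
Lemma~\ref{lem:first} adapts the maximum-weight-basis preconditioners that originate with Vaidya~\cite{boman-mwb}.
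Deleting a small vertex set and then counting eigenvalues by local traces follows the strategy of Jiang et al.~\cite{jiang}, and our second hub is selected by a sparsification lemma from~\cite{boutsidis}.
Lemma~\ref{lem:second-level} is in the spirit of~\cite{odonnell,hopkins}, where local certificates built from walks approximately simulate spectral ones.
The main work here is to obtain exact decompositions for all matrices, including singular ones and those whose entries span many scales.

\section{Background and Problem Formulation}

All matrices are real and all logarithms are natural.
Let $G=(V,E)$ be a simple graph with $n$ vertices.
Its \emph{girth} is the length of its shortest cycle.
We write $\PSD(G)$ for the cone of positive semidefinite matrices $Q$ indexed by $V$ such that $Q_{ij}=0$ whenever $i\ne j$ and $ij\notin E$.
For $C\subseteq V$, let $Q[C]$ be the principal submatrix on $C$, and let $E_C$ be the projection with $E_Cx=x_C$.
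We identify $\R^C$ with the vectors in $\R^V$ supported on $C$.

\subsection{Chordal Sparsity}

A graph is \emph{chordal} if it has no induced cycle of length four or more.
The \emph{treewidth} $\tw(G)$ is one less than the smallest clique number of a chordal graph containing $G$.

\begin{lemma}[\cite{agler}]\label{lem:chordal}
Let $G$ be chordal with maximal cliques $C_1,\dots,C_p$.
Then $Q\in\PSD(G)$ if and only if $Q=\sum_jE_{C_j}^\top Z_jE_{C_j}$ for some $Z_1,\dots,Z_p\succeq0$.
\end{lemma}

\subsection{The Optimal Block Size}

The \emph{semidefinite extension degree} of a convex set is the least $k$ such that the set is a linear image of the feasible set of finitely many LMIs of size at most $k$.
We write $\sxd(G)$ for that of $\PSD(G)$.

The \emph{factor width} $\fw(Q)$ of $Q\succeq0$ is the least $k$ such that $x^\top Qx$ is a sum of squares of linear forms, each in at most $k$ variables.
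For $k\le n$, the inequality $\fw(Q)\le k$ says that
\begin{equation}\label{eq:fw}
Q=\sum_{C\subseteq V,\ |C|=k}E_C^\top Z_CE_C
\qquad\text{for some matrices } Z_C\succeq0.
\end{equation}
Let $\fw(G)$ be the largest factor width of a matrix in $\PSD(G)$.
For $k=\fw(G)$, the system~\eqref{eq:fw} together with the zero pattern describes $\PSD(G)$ exactly.
Combining this with Lemma~\ref{lem:chordal} gives
\begin{equation}\label{eq:chain}
\sxd(G)\le\fw(G)\le\tw(G)+1.
\end{equation}
The problem is to decide whether $\sxd(G)=\tw(G)+1$ for every $G$, and if not, whether the two sides at least agree up to a constant factor.

We will use two elementary facts.
First, the matrices of the form~\eqref{eq:fw} form a closed set, because each summand is dominated by the sum.
Since $Q+\varepsilon I$ has the same pattern as $Q$, it suffices to bound $\fw(Q)$ for $Q\succ0$.
Second, substituting $y=Tx$ in a sum of squares shows that
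\begin{equation}\label{eq:subst}
\fw(T^\top KT)\le s\,\fw(K)
\qquad\text{if each row of $T$ has at most $s$ nonzero entries.}
\end{equation}

\section{Exact Decomposition with Matrix-Dependent Hubs}\label{sec:hubs}

In this section, we give a small graph on which chordal decomposition is not optimal.
In~\cite{xue}, the hub is handled by a statement about graphs: a vertex adjacent to all others enlarges every maximal clique by one.
The version we need is a statement about matrices, and it places no condition on the remaining graph.

\begin{lemma}\label{lem:hub}
Let $Q\succ0$ and $X\subseteq V$. Then $\fw(Q)\le|X|+\fw(Q[V\setminus X])$.
\end{lemma}
\begin{proof}
Let $U=V\setminus X$. Completing the square gives
\[
x^\top Qx=(x_U+Fx_X)^\top Q[U]\,(x_U+Fx_X)+x_X^\top Zx_X
\]
for a matrix $F$ and a Schur complement $Z\succeq0$.
A linear form in $k$ coordinates of $x_U+Fx_X$ involves at most $k+|X|$ coordinates of $x$.
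\end{proof}

One class of matrices has small factor width on every graph.

\begin{lemma}[\cite{boman-fw}]\label{lem:signs}
If $Q\succ0$ has no positive off-diagonal entry, then $\fw(Q)\le2$.
\end{lemma}

We therefore look for a graph on which a small hub can always absorb the unfavorable signs.
The \emph{Wagner graph} $V_8$ has vertex set $\mathbb Z_8$, with $i$ adjacent to $i\pm1$ and $i+4$.
Its treewidth is $4$~\cite{arnborg}.

\begin{lemma}\label{lem:switch}
For every $Q\in\PSD(V_8)$ there is a diagonal matrix $S$ with diagonal entries $\pm1$ such that $SQS$ is positive on at most two edges.
\end{lemma}

To see that the resulting block size is optimal, we use a consequence of Averkov's theorem.

\begin{lemma}\label{lem:minor}
If $G$ has the complete graph $K_t$ as a minor, then $\sxd(G)\ge t$.
\end{lemma}

Lemmas~\ref{lem:signs}--\ref{lem:minor} are proved in Appendix~\ref{app:hubs}.

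\begin{theorem}\label{thm:wagner}
We have $\sxd(V_8)=\fw(V_8)=4$, while $\tw(V_8)+1=5$.
Every graph with $\tw(G)\le3$ satisfies $\sxd(G)=\tw(G)+1$.
\end{theorem}
\begin{proof}
Let $Q\in\PSD(V_8)$ be positive definite and take $S$ from Lemma~\ref{lem:switch}.
Form $X$ by choosing one endpoint of each edge on which $SQS$ is positive.
By Lemmas~\ref{lem:hub} and~\ref{lem:signs}, $\fw(Q)=\fw(SQS)\le|X|+2\le4$.
For $t\le3$, every graph of treewidth at least $t$ has a $K_{t+1}$ minor~\cite[Chapter~12]{diestel}.
Both claims now follow from Lemma~\ref{lem:minor} and~\eqref{eq:chain}.
\end{proof}

\section{An Unbounded Gain from Double Decomposition}\label{sec:double}

The Wagner graph saves one row and one column.
Our main theorem gives a saving that grows with the girth.

\begin{theorem}\label{thm:girth}
There is an absolute constant $c_0$ such that every graph $G$ with $m\ge2$ edges and girth at least $g\ge3$ satisfies
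\[
\sxd(G)\le\fw(G)\le\frac{c_0\,m}{\min\{g,\log m\}^{2/5}}.
\]
\end{theorem}

The proof has two levels.
In Section~\ref{sec:two-hubs}, we remove two hubs and change coordinates, which turns an arbitrary positive definite matrix on $G$ into a sparse and well-conditioned one.
This remainder is still large, and in Section~\ref{sec:remainder} we use its zeros to decompose it again.
The lemmas of this section are proved in Appendix~\ref{app:double}.

\subsection{Conditioning with Two Hubs}\label{sec:two-hubs}

We first reduce to graphs of bounded degree.

\begin{lemma}\label{lem:cubic}
Let $G$ have $m\ge1$ edges and girth at least $g$.
There is a graph $G'$ with $2m$ vertices, all of degree $1$, $2$, or $3$, and girth at least $g$, such that $\fw(G)\le\fw(G')$.
\end{lemma}

For the rest of this subsection, $G$ has $n$ vertices, all of degree $1$, $2$, or $3$, and $Q\in\PSD(G)$ is positive definite.
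For an edge $e$, let $B_R(e)$ be the set of vertices within distance $R$ of an endpoint of $e$.
If the girth is at least $2R+3$, this set induces a tree.
The pattern is thus chordal near every edge, and elimination on these trees produces linear forms that capture the local scale of $Q$.

\begin{lemma}\label{lem:forms}
Suppose that $R\ge1$ and the girth is at least $2R+3$.
There is a family $\mathcal L$ consisting of two linear forms in $x_i,x_j$ for each edge $ij$, such that:
\begin{enumerate}
\item[(i)] $x^\top Qx\le\sum_{\ell\in\mathcal L}\ell(x)^2$ for all $x$;
\item[(ii)] $\ell(x)^2\le x^\top Qx$ if $\ell$ belongs to the edge $e$ and $x$ is supported on $B_R(e)$.
\end{enumerate}
\end{lemma}

We would like to use some of these forms as coordinates.
Inverting such a change of coordinates can destroy sparsity, and the first hub prevents this.

\begin{lemma}\label{lem:first}
Let $L,D\ge1$ be integers, let $\kappa=192L^2$, and suppose the girth is at least $2DL+3$.
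There is $X\subseteq V$ with $|X|\le3n/L$ and a factorization $Q[V\setminus X]=T^\top KT$, where $T$ is invertible with at most two nonzero entries per row, such that:
\begin{enumerate}
\item[(a)] $K$ has at most $4L^2$ nonzero entries per row;
\item[(b)] $0\prec K\preceq\kappa I$;
\item[(c)] $(f(K)_{aa})^2\le(f(K)Kf(K))_{aa}$ for every index $a$ and every real polynomial $f$ of degree less than $D$.
\end{enumerate}
\end{lemma}

Property (c) forces $K$ to have few small eigenvalues.
The second hub removes them.

\begin{lemma}\label{lem:second}
Let $K$ be an $N\times N$ matrix satisfying (b) and (c), where $N\ge L\ge8$ and $D^2\ge3\kappa L$.
One can delete at most $8N/L$ indices so that the remaining principal submatrix $K'$ satisfies
\[
\frac{\kappa}{5LD^2}\,I\preceq K'\preceq\kappa I.
\]
\end{lemma}

None of these bounds depends on the entries of $Q$.
This uniformity is what allows us to pass to singular matrices.

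\subsection{Decomposing the Remainder}\label{sec:remainder}

Up to a small error and a multiple of the identity, a well-conditioned matrix is a sum of squares of low-degree polynomials in itself.
If the matrix is sparse, these polynomials have sparse columns.
The multiple of the identity then absorbs the error exactly.

\begin{lemma}\label{lem:second-level}
Let $A$ be an $N\times N$ symmetric matrix with at most $\Delta$ nonzero entries per row and $\delta I\preceq A\preceq I$, where $0<\delta\le1$.
For all integers $p\ge2$ and $t\ge\delta^{-1/2}\log(8p/\delta)$,
\[
\fw(A)\le\max\{\Delta^t,\ 2\lceil N/p\rceil\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Let $h=\min\{g,\log m\}$.
By Lemma~\ref{lem:cubic}, it suffices to treat a graph with $n=2m$ vertices, all of degree $1$, $2$, or $3$, and girth at least $g$.
Since factor width is at most $n$, we may assume that $h$, and hence $n$, exceeds any fixed constant.
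Set
\[
L=\lfloor(h/53)^{2/5}\rfloor\ge8,\qquad D=\lceil24L^{3/2}\rceil\le25L^{3/2}.
\]
Then $2DL+3\le53L^{5/2}\le g$ and $D^2\ge576L^3=3\kappa L$.

Let $Q\succ0$ have this pattern, and apply Lemma~\ref{lem:first}.
The size $N$ of $K$ satisfies $N\ge n/2\ge L$, so Lemma~\ref{lem:second} applies and gives $K'$.
Apply Lemma~\ref{lem:second-level} to $K'/\kappa$ with
\[
\Delta=4L^2,\qquad\delta=\frac1{5LD^2}\ge\frac1{3125L^4},\qquad p=L,\qquad
t=\lceil\delta^{-1/2}\log(8L/\delta)\rceil=O(L^2\log L).
\]
Since $L^2\le(\log n)^{4/5}$, we have $\Delta^t=\exp(O(L^2\log^2L))=n^{o(1)}$, which is at most $n/L$ for large $n$.
Hence $\fw(K')\le4n/L$.
Two uses of Lemma~\ref{lem:hub} and one of~\eqref{eq:subst} give
\[
\fw(Q)\le\frac{3n}L+2\fw(K)\le\frac{3n}L+2\Big(\frac{8n}L+\frac{4n}L\Big)=\frac{27n}L=O\Big(\frac m{h^{2/5}}\Big).
\]
The bound extends to singular $Q$ because the set~\eqref{eq:fw} is closed.
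\end{proof}

\section{Applications}

We apply Theorem~\ref{thm:girth} to two questions.
The first is (\textbf{Q1}): how far from optimal is chordal decomposition on a typical sparse pattern?
The second is (\textbf{Q2}): what does the theorem imply for relaxations that impose only local constraints?

\subsection{(Q1): Random Sparsity Patterns}

\begin{corollary}\label{cor:random}
Fix an integer $d\ge3$ or a real number $c>1$.
Let $G$ be a uniformly random $d$-regular graph on $n$ vertices or an Erd\H os--R\'enyi graph $G(n,c/n)$, respectively.
With probability tending to one,
\[
\tw(G)=\Theta(n),\qquad\sxd(G)\le\fw(G)=O\big(n/(\log n)^{2/5}\big).
\]
In particular, $(\tw(G)+1)/\sxd(G)$ is unbounded, even on cubic graphs.
\end{corollary}
\begin{proof}
Linear treewidth is proved in~\cite{lee} for $G(n,c/n)$.
For regular graphs it follows from expansion~\cite{bollobas,grohe}.

The expected number of $j$-cycles is at most $c^j$ in $G(n,c/n)$.
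For $j\le n/4$, it is at most $(2d)^j$ in the configuration model, which produces a simple graph with probability bounded away from zero.
By Markov's inequality, there is a constant $\gamma>0$ such that, with probability tending to one, $G$ has at most $\sqrt n$ cycles shorter than $\gamma\log n$.
It also has $O(n)$ edges.
Put one vertex of each short cycle in a hub $X$.
Lemma~\ref{lem:hub} gives $\fw(G)\le\sqrt n+\fw(G-X)$.
If $G-X$ has fewer than $\sqrt n$ edges, the last term is at most $2\sqrt n$.
Otherwise, apply Theorem~\ref{thm:girth}.
\end{proof}

\subsection{(Q2): Matrix Completion and Maximum Cut}

Let $\Sigma(G)$ be the projection of the positive semidefinite cone onto the diagonal and the edges of $G$.
It is closed, because the diagonal of a positive semidefinite matrix bounds its other entries.
It is therefore the dual cone of $\PSD(G)$.

\begin{corollary}\label{cor:completion}
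Let $\fw(G)\le k\le n$, and let $\Gamma$ be a symmetric matrix whose $k\times k$ principal submatrices are all positive semidefinite.
Then some positive semidefinite matrix agrees with $\Gamma$ on the diagonal and on the edges of $G$.
\end{corollary}
\begin{proof}
By~\eqref{eq:fw}, $\langle Q,\Gamma\rangle=\sum_C\langle Z_C,\Gamma[C]\rangle\ge0$ for all $Q\in\PSD(G)$.
So the projection of $\Gamma$ lies in $\Sigma(G)$.
\end{proof}

The Goemans--Williamson relaxation~\cite{goemans} of maximum cut maximizes $\sum_{ij\in E}w_{ij}(1-\Gamma_{ij})/2$ over $\Gamma\succeq0$ with unit diagonal.
The level-$k$ Sherali--Adams relaxation is a linear program with the same objective.
Its variables are consistent probability distributions on $\{\pm1\}^C$ for all $|C|\le k$, and $\Gamma_{ij}$ is the expectation of $x_ix_j$.

\begin{corollary}\label{cor:cut}
For the random graphs of Corollary~\ref{cor:random}, the following holds with probability tending to one.
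At some level $k=O(n/(\log n)^{2/5})$, the Sherali--Adams value is at most the Goemans--Williamson value for every $w\in\R^E$.
This linear program has size $2^{o(n)}$.
\end{corollary}
\begin{proof}
Take $k=\max\{2,\fw(G)\}$.
Each $\Gamma[C]$ with $|C|=k$ is a matrix of second moments.
Corollary~\ref{cor:completion} thus gives a feasible point of the SDP with the same objective value.
The size of the linear program is $\exp(O(k\log(2n/k)))$.
\end{proof}

\section{Discussion}

Our results concern the size of the blocks and not their number.
For random graphs, the description~\eqref{eq:fw} at the block size of Corollary~\ref{cor:random} has subexponentially but superpolynomially many blocks, and the constants in Theorem~\ref{thm:girth} are large.
We therefore claim no faster algorithm.
It would be interesting to know whether polynomially many blocks of size $o(n)$ suffice.

We also do not claim that the exponent $2/5$ is sharp.
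It comes from the girth of order $L^{5/2}$ that we need in order to use hubs of size $O(n/L)$.
Finally, Theorem~\ref{thm:girth} gives no saving on patterns with many short cycles, such as the dense layers in~\cite{xue}.

\section{Conclusion}

Treewidth does not determine the optimal block size of a sparse LMI, either exactly or up to a constant factor.
A hub chosen from the signs of the matrix already improves on every chordal extension of the Wagner graph.
On sparse random graphs, hubs chosen from its scales and its spectrum, followed by a second decomposition, gain a factor of order at least $(\log n)^{2/5}$.

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}

\section{Proofs of Section~\ref{sec:hubs}}\label{app:hubs}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Write $Q=cI-A$ with $A$ entrywise nonnegative.
The spectral radius of $A$ is its largest eigenvalue, which is less than $c$.
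The Neumann series then shows that $u=Q^{-1}\mathbf 1$ has positive entries.
Comparing coefficients and using $Qu=\mathbf 1$, we obtain
\[
x^\top Qx=\sum_{i<j}|Q_{ij}|\,u_iu_j\Big(\frac{x_i}{u_i}-\frac{x_j}{u_j}\Big)^2+\sum_i\frac{x_i^2}{u_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $\sigma$ be the set of edges on which $Q$ is positive.
The edges on which $SQS$ is positive lie in the symmetric difference of $\sigma$ and the cut defined by $S$.
Two edge sets differ by a cut exactly when they meet every cycle with the same parity.
It therefore suffices to find a set of at most two edges with the same parities as $\sigma$ on a basis of the cycle space.

Write $e_i=\{i,i+1\}$ for $i\in\mathbb Z_8$ and $s_i=\{i,i+4\}$ for $i\in\mathbb Z_4$.
Consider the cycles
\[
q_i=\{e_i,e_{i+4},s_i,s_{i+1}\}\quad(i\in\mathbb Z_4),\qquad q_*=\{e_0,e_1,e_2,e_3,s_0\}.
\]
They are independent over $\mathbb F_2$, since for $0\le i\le3$ only $q_i$ contains $e_{i+4}$.
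The cycle space has dimension $12-8+1=5$, so they form a basis.
Let $J\subseteq\mathbb Z_4$ be the set of $i$ for which $|\sigma\cap q_i|$ is odd.
The table lists two edge sets for each possible $J$:
\[
\begin{array}{c|cc}
J&\text{first set}&\text{second set}\\\hline
\emptyset&\emptyset&\{e_0,e_4\}\\
\{i\}&\{e_i\}&\{e_{i+4}\}\\
\{i,j\}&\{e_i,e_j\}&\{e_{i+4},e_j\}\\
\{i,i+1,i+2\}&\{e_i,s_{i+2}\}&\{e_{i+4},s_{i+2}\}\\
\mathbb Z_4&\{s_0,s_2\}&\{s_1,s_3\}
\end{array}
\]
Both sets have the required parities on $q_0,\dots,q_3$, and they have opposite parities on $q_*$.
One of them therefore agrees with $\sigma$ on all five cycles.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
A closed, pointed, full-dimensional convex cone has the same extension degree as its dual~\cite[Eq.~(9)]{averkov}.
Hence $\sxd(G)$ is the extension degree of $\Sigma(G)$, the projection of the positive semidefinite cone onto the diagonal and the edges.
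Linear sections and linear images do not increase the extension degree.
Deleting a vertex or an edge replaces $\Sigma(G)$ by a projection.
Contracting $ij$ replaces it by a projection of the section $\Gamma_{ii}-2\Gamma_{ij}+\Gamma_{jj}=0$, on which the Gram vectors of $i$ and $j$ coincide.
Finally, $\Sigma(K_t)$ is the full $t\times t$ positive semidefinite cone, whose extension degree is $t$~\cite[Corollary~6]{averkov}.
\end{proof}

\section{Proofs of Section~\ref{sec:double}}\label{app:double}

\subsection{Results for the First Hub}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Isolated vertices contribute blocks of size one, so we discard them.
Replace each vertex of degree $d$ by a path on $d$ copies, and attach one of its edges to each copy.
The resulting graph $G'$ has the stated size and degrees.
The original edges on a cycle of $G'$ form a nonempty closed trail in $G$, so there are at least $g$ of them.

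Let $Q\in\PSD(G)$ be positive definite.
Define $Q'$ by placing each $Q_{ij}$ on the corresponding edge of $G'$ and each $Q_{ii}$ on one copy of $i$, with zeros elsewhere.
Let $T$ send $x$ to the vector that equals $x_i$ on all copies of $i$, and let $\Lambda$ be the Laplacian of the union of the new paths.
Then $T^\top Q'T=Q$ and $\ker\Lambda=\operatorname{range}T$.
Thus $Q'$ is positive definite on $\ker\Lambda$, and so $Q'+\tau\Lambda\succ0$ for large $\tau$.
This matrix lies in $\PSD(G')$ and satisfies $T^\top(Q'+\tau\Lambda)T=Q$.
Now apply~\eqref{eq:subst} with $s=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
For an ordered edge $(i,j)$ and $0\le r\le R$, let $V^r_{ij}$ be the set of vertices within distance $r$ of $i$ in $G-ij$.
Define
\[
a^r_{ij}=\min\{x^\top Qx:\ x_i=1,\ x\text{ is supported on }V^r_{ij}\}>0.
\]
The set $B_R(ij)$ induces a tree, and deleting the edge $ij$ splits this tree into $V^R_{ij}$ and $V^R_{ji}$.
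The minimum of $x^\top Qx$ over vectors supported on $B_R(ij)$ with prescribed $x_i,x_j$ is therefore
\[
H_{ij}(x)=a^R_{ij}x_i^2+2Q_{ij}x_ix_j+a^R_{ji}x_j^2.
\]
This binary form is positive definite.
Write it as a sum of two squares, and put the two linear forms in $\mathcal L$.
Property (ii) follows from the description of $H_{ij}$ as a minimum.

For (i), fix a vertex $i$ of degree $d\ge1$.
The ball of radius $R$ around $i$ induces a tree whose branches at $i$ are the sets $V^{R-1}_{ki}$, for $k$ adjacent to $i$.
With $x_i=1$, minimizing over the branch at $k$ contributes $-\tau_k$, where $\tau_k=Q_{ik}^2/a^{R-1}_{ki}$.
Minimizing over all branches, and over all but the one at $j$, gives
\[
\beta:=Q_{ii}-\sum_{k\sim i}\tau_k>0,\qquad a^R_{ij}=\beta+\tau_j.
\]
Hence $\sum_{j\sim i}a^R_{ij}=Q_{ii}+(d-1)\beta\ge Q_{ii}$.
The matrix of $\sum_{ij\in E}H_{ij}$ has the same off-diagonal entries as $Q$, so it exceeds $Q$ by a nonnegative diagonal matrix.
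\end{proof}

We also need a standard way of cutting up trees.

\begin{lemma}\label{lem:cells}
Let $F$ be a graph on $n$ vertices with at most one cycle in each component, and let $L\ge1$.
There is a set $X$ of at most $3n/L$ vertices such that each component of $F-X$ has at most $L$ vertices and at most three neighbors in $X$.
\end{lemma}
\begin{proof}
Components with at most $L$ vertices need no treatment.
There are at most $n/L$ others.
From each of these that has a cycle, move one vertex of the cycle to $X$.
Root each tree that remains.
As long as some vertex has more than $L$ descendants, counting itself, mark a lowest such vertex and discard it together with its descendants.
This marks at most $n/L$ vertices, and deleting them leaves components with at most $L$ vertices.

Close the marked set under least common ancestors in each tree, which at most doubles its size, and add it to $X$.
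In the rooted forest, a remaining component has at most one neighbor above it.
It also has at most one below it, since the least common ancestor of two such neighbors would lie in the component.
The only other possible neighbor is the vertex removed from the cycle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Take $\mathcal L$ from Lemma~\ref{lem:forms} with $R=DL$.
We use the following consequence of Cramer's rule twice.
If a basis maximizes the absolute determinant among the bases in a finite spanning family, then every member of the family has coefficients in $[-1,1]$ with respect to it.

\emph{The hub.}
By (i) and $Q\succ0$, the family $\mathcal L$ spans the linear forms on $\R^V$.
Choose a basis of maximum absolute determinant.
Some term in the expansion of its determinant is nonzero, so we may index the basis as $(\ell_v)_{v\in V}$ with $x_v$ occurring in $\ell_v$.
The edge to which $\ell_v$ belongs is then $\{v,\pi(v)\}$ for some neighbor $\pi(v)$.
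These edges form a spanning subgraph $F$ of $G$.
Each component of $F$ has no more edges than vertices, and hence at most one cycle.
Take $X$ from Lemma~\ref{lem:cells}, let $U=V\setminus X$, and call the components of $F-X$ \emph{cells}.

\emph{The coordinates.}
Say that a form \emph{meets} a cell if its edge has an endpoint there.
Each $\ell_v$ meets at most one cell, because its edge is in $F$.
If $\ell_v$ meets the cell $C$, then either $v\in C$ or $v$ is an $F$-neighbor of $C$ in $X$.
So at most $|C|+3$ basis forms meet $C$.
Their restrictions span the linear forms on $\R^C$, since the other basis forms vanish there.
Keep $|C|$ of them whose restrictions have maximum absolute determinant.

Let $T$ be the matrix whose rows are all the kept forms, restricted to $\R^U$.
It is invertible, block diagonal with respect to the cells, and has at most two nonzero entries per row.
Put $K=T^{-\top}Q[U]\,T^{-1}\succ0$, and write $y=Tx$ for $x\in\R^U$.

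\emph{Property (a).}
Since $T^{-1}$ is block diagonal, $K_{ab}$ vanishes unless the cells of $a$ and $b$ are equal or joined by an edge of $G$.
A cell is joined to at most $3L$ others.
Each row therefore has at most $L(3L+1)\le4L^2$ nonzero entries.

\emph{Property (b).}
For $\ell\in\mathcal L$ and $x\in\R^U$, write $\ell(x)=\sum_aM_{\ell a}y_a$.
The form $\ell$ is a combination of the $\ell_v$ with coefficients in $[-1,1]$.
On $\R^C$, only the kept forms of $C$ and at most three other basis forms survive.
Each of those three is there a combination of the kept forms with coefficients in $[-1,1]$.
Hence $|M_{\ell a}|\le4$.
Moreover, $M_{\ell a}=0$ unless $\ell$ meets the cell of $a$.
A form meets at most two cells, and a cell is met by at most $6L$ forms.
The absolute row sums of $M$ are thus at most $8L$, and its absolute column sums are at most $24L$.
It follows that $\|M\|^2\le192L^2$, and (i) gives
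\[
y^\top Ky=x^\top Qx\le\|My\|^2\le\kappa\|y\|^2.
\]

\emph{Property (c).}
Let $\ell$ be the kept form with index $a$, and let $e$ be its edge.
Let $y$ be column $a$ of $f(K)$, and let $x=T^{-1}y\in\R^U$.
Since $\deg f<D$, the vector $x$ is supported on cells that can be reached from the cell of $a$ in at most $D-1$ steps between adjacent cells.
Each cell is connected and has at most $L$ vertices, and the cell of $a$ contains an endpoint of $e$.
So $x$ is supported on $B_{DL}(e)$.
By (ii), $y_a^2=\ell(x)^2\le x^\top Qx=y^\top Ky$, which is (c).
\end{proof}

\subsection{Results for the Second Hub}

We use the dual set spectral sparsification lemma of Boutsidis, Drineas, and Magdon-Ismail, with the second set of vectors taken to be the standard basis of $\R^N$.

\begin{lemma}[\cite{boutsidis}]\label{lem:dual-set}
Let $v_1,\dots,v_N\in\R^r$ satisfy $\sum_av_av_a^\top=I$, and let $k$ be an integer with $r<k\le N$.
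There are weights $s_a\ge0$, at most $k$ of them nonzero, such that
\[
\sum_as_av_av_a^\top\succeq\big(1-\sqrt{r/k}\big)^2I,\qquad\max_as_a\le\big(1+\sqrt{N/k}\big)^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $\theta=\kappa/D^2$, so that $\theta\le1/(3L)$.
We first count the eigenvalues of $K$ in $[0,\theta]$.
The Fej\'er kernel defines a polynomial $f$ of degree $D-1$ by
\[
f(\kappa\sin^2\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^2,\qquad0<\varphi\le\frac\pi2.
\]
On $[0,\kappa]$ it satisfies $f(\lambda)\ge0$ and $\lambda f(\lambda)\le\theta$.
If $\lambda=\kappa\sin^2\varphi\le\theta$, then $\sin\varphi\le1/D$, and so $D\varphi\le\pi/2$.
In that case $\sin D\varphi\ge(2/\pi)D\sin\varphi$, which gives $f(\lambda)\ge4/\pi^2>1/3$.

Let $P=f(K)$.
By (b), $P\succeq0$ and $PKP\preceq\theta P$.
By (c), $P_{aa}^2\le\theta P_{aa}$, so $P_{aa}\le\theta$ for every $a$.
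The number of eigenvalues of $K$ in $[0,\theta]$ is therefore at most $3\operatorname{tr}P\le3\theta N\le N/L$.

Let $r=\lceil N/L\rceil$, so that $r\le2N/L\le N/4$.
Let $W$ be the span of orthonormal eigenvectors for the $r$ smallest eigenvalues.
All eigenvalues of $K$ on $W^\perp$ exceed $\theta$.
Apply Lemma~\ref{lem:dual-set} with $k=4r$ to the rows of the $N\times r$ matrix of these eigenvectors.
Let $Y$ be the support of the weights, so that $|Y|\le8N/L$.
Since $N\ge4r$, each weight is at most $N/r\le L$.
Thus every $z\in W$ satisfies
\[
\tfrac14\|z\|^2\le\sum_as_az_a^2\le L\|z_Y\|^2.
\]
Now let $y$ vanish on $Y$, and write $y=z+w$ with $z\in W$ and $w\in W^\perp$.
Then $z_Y=-w_Y$, so $\|z\|^2\le4L\|w\|^2$ and $\|y\|^2\le5L\|w\|^2$.
Consequently,
\[
y^\top Ky\ge\theta\|w\|^2\ge\frac{\theta}{5L}\|y\|^2.
\]
Deleting $Y$ gives the lower bound on $K'$, and the upper bound is inherited from $K$.
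\end{proof}

\subsection{Results for the Remainder}

\begin{proof}[Proof of Lemma~\ref{lem:second-level}]
Let $\alpha=\delta/2$ and $B=A-\alpha I$, so that the spectrum of $B$ lies in $[\alpha,1]$.
With $\mathsf T_t$ the Chebyshev polynomial of degree $t$, define
\[
q(\lambda)=\mathsf T_t\Big(\frac{1+\alpha-2\lambda}{1-\alpha}\Big)\Big/\,\mathsf T_t\Big(\frac{1+\alpha}{1-\alpha}\Big).
\]
The denominator is at least $\frac12\big((1+\sqrt\alpha)/(1-\sqrt\alpha)\big)^t\ge\frac12e^{2t\sqrt\alpha}$.
On $[\alpha,1]$ we therefore have $q(\lambda)^2\le4e^{-t\sqrt\delta}\le\alpha/p$.
Hence $Z=q(B)^2$ satisfies $0\preceq Z\preceq(\alpha/p)I$.

The roots $\lambda_1,\dots,\lambda_t$ of $q$ lie in $(\alpha,1)$, and $q(0)=1$.
For $\lambda<0$ this gives $q(\lambda)=\prod_j(1-\lambda/\lambda_j)\ge1+|\lambda|$.
So the polynomial $\lambda+q(\lambda)^2$ is nonnegative on all of $\R$.
It can thus be written as $f_1^2+f_2^2$ with real polynomials of degree at most $t$, and
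\[
A=f_1(B)^2+f_2(B)^2+(\alpha I-Z).
\]
The matrix $f_i(B)^2$ is the sum of $vv^\top$ over the columns $v$ of $f_i(B)$.
Each such column has at most $\Delta^t$ nonzero entries, because the count $\Delta$ includes the nonzero diagonal of $A$.

For the last term, split the indices into $p$ groups of size at most $\lceil N/p\rceil$, and write $y=y^1+\dots+y^p$ accordingly.
Then
\[
y^\top(\alpha I-Z)y=\sum_{i<j}(y^i-y^j)^\top Z\,(y^i-y^j)+\sum_i(y^i)^\top(\alpha I-pZ)\,y^i.
\]
Every summand is a positive semidefinite form in the variables of at most two groups.
\end{proof}

\end{document}
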